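# Sharp detection boundaries for testing equal correlation matrices with paired data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart two $p\times p$ correlation matrices must be for $n$ paired Gaussian observations to distinguish them. The cross-correlation matrix is unknown and unstructured, apart from a lower bound $\rho\ge-1$ on its diagonal. For sparse differences we find the detection boundary with its exact constant, for every $\rho$ and every sparsity exponent, whenever $\log p=o(n)$ and the two matrices have condition numbers $p^{o(1)}$. One test attains the boundary without knowing $\rho$ or the sparsity, and its level holds in finite samples. The boundary is a multiple of the Ingster–Donoho–Jin curve if and only if $\rho\le1/2$. Stronger pairing produces an additional phase. For dense differences and $\rho\ge0$ we obtain the minimax squared separation $p\sqrt{1-\rho}/n$. These results replace the sufficient power conditions of Caballe, Bochkina, Mayer and Papastathopoulos (2018) by matching upper and lower bounds.

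**Keywords:** correlation matrix, Fisher transform, paired data, detection boundary, minimax testing, high-dimensional data.

## 1 Introduction

Expression studies often measure the same $p$ genes twice in each of $n$ patients, for instance in a tumour and in the tissue next to it. A change in co-expression is then a difference between two correlation matrices, and the problem is to test
$$H_0:R_1=R_2\quad\text{against}\quad H_1:R_1\ne R_2$$
from two dependent samples. Pairing is meant to increase power. We ask how much power it guarantees when the dependence between the samples is not modelled.

Most of the literature concerns independent samples. Li and Chen (2012) use a sum of squares to compare covariance matrices, and Cai, Liu and Xia (2013) use a maximum. Cai and Zhang (2016) and Zheng et al. (2019) treat correlation matrices.

For rare and weak differences, the benchmark is the normal means boundary of Ingster (1997) and Donoho and Jin (2004). Chen, Guo and Qiu (2019) reach it for two covariance matrices by multi-level thresholding, assuming mixing coordinates and $\log p=o(n^{1/5})$. With $p^\sigma$ differing entries, they reach it for $\sigma\le3/4+\xi/8$ when $n\asymp p^\xi$, $0<\xi<2$, and for $\sigma\le 3/4$ when $p$ grows exponentially. Chen, Qiu and Zhang (2023) prove sharp one-sample results over a range of sparsities.

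For dependent samples, Zhong, Li and Santo (2019) test homogeneity of covariance matrices in longitudinal data. Our starting point is Caballe et al. (2018), who propose average of squares, extreme value and sum of exceedances tests for paired correlation matrices. Their three power theorems give sufficient conditions for detection, taking normal or Gumbel approximations of the statistics as assumptions. They do not address optimality, and we know of no earlier sharp boundary for the paired problem.

Our main result, Theorem 3, gives this boundary. Suppose that each gene has correlation at least $\rho$ with its own second measurement. For $\rho\ge1/2$, a single difference $\delta$ of Fisher transformed correlations becomes detectable at
$$n\delta^2=(10-8\rho)\log p .$$
The usual variance reduction by $1-\rho^2$ would suggest the constant $8(1-\rho^2)$. That constant is correct for $0\le\rho\le1/2$, but it is too small beyond $1/2$. The reason is that about $p$ pairs of genes can be much noisier than all the others.

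Section 2 states the problem and defines the statistics. Section 3 gives their size and power, the lower bounds, and a comparison with earlier conditions. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Hypothesis testing problem

### 2.1 Problem setting and Fisher transformation

We observe $n$ independent copies of a Gaussian vector $(X,Y)\in\mathbb R^p\times\mathbb R^p$. Its means and variances are unknown, and its correlation matrix is
$$R=\begin{bmatrix}R_1&R_{12}\\R_{12}^\top&R_2\end{bmatrix}.$$
Let $M=\{(i,j):1\le i<j\le p\}$, $m=|M|$ and $\ell=\log p$. For $t\in M$, let $r_t^{(1)},r_t^{(2)}$ be the entries of $R_1,R_2$, and put
$$z_t^{(c)}=\operatorname{artanh}r_t^{(c)},\qquad \delta_t=z_t^{(1)}-z_t^{(2)},\qquad \delta_0^2=\sum_{t\in M}\delta_t^2 .$$
Hats denote the versions computed from Pearson sample correlations. Write $\rho_i=\operatorname{cor}(X_i,Y_i)$.

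For $-1\le\rho<1$ and $K\ge2$, let $\mathcal C(\rho,K)$ be the set of laws for which
$$\text{all eigenvalues of }R_1\text{ and }R_2\text{ lie in }[1/K,K],\qquad \min_i\rho_i\ge\rho .$$
No sparsity or mixing is assumed, and $R$ may be singular. The class $\mathcal C(-1,K)$ places no restriction on $R_{12}$.

Fix $\alpha\in(0,1)$. A test has level $\alpha$ on a class if it rejects with probability at most $\alpha$ under every null law in that class. Asymptotic statements refer to
$$p\to\infty,\qquad \log p=o(n),\qquad K=p^{o(1)}. \tag{1}$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants $C,c$ are absolute unless they carry subscripts.

### 2.2 Correlation of sample correlation coefficients

All our statistics are location and scale invariant, so we analyse them with standardized variables. For $t=(i,j)$ define
$$\xi_\pm=\frac{X_i\pm X_j}{\{2(1\pm r_t^{(1)})\}^{1/2}},\qquad \zeta_\pm=\frac{Y_i\pm Y_j}{\{2(1\pm r_t^{(2)})\}^{1/2}} .$$
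Both $(\xi_+,\xi_-)$ and $(\zeta_+,\zeta_-)$ are standard normal vectors. Their cross-covariance matrix $W=(w_{\pm\pm})$ therefore satisfies $\|W\|\le1$. By Lemma 3 in the Appendix, the influence function of $\hat\delta_t$ is
$$Q_t=\tfrac12(\xi_+^2-\xi_-^2-\zeta_+^2+\zeta_-^2),$$
and its variance is
$$v_t=2-w_{++}^2-w_{--}^2+w_{+-}^2+w_{-+}^2 . \tag{2}$$
This is the classical asymptotic variance $2(1-\psi_t)$, where $\psi_t$ is the limiting correlation of the two Fisher transforms (Steiger, 1980). Its size is governed by two functions:
$$v_0(\rho)=\begin{cases}2(1-\rho),&\rho\le0,\\2(1-\rho^2),&\rho\ge0,\end{cases}\qquad
v_1(\rho)=\begin{cases}4,&\rho\le0,\\4(1-\rho^2),&0\le\rho\le1/2,\\5-4\rho,&\rho\ge1/2.\end{cases}$$

**Lemma 1 (Variances under pairing).**

1. Every law in $\mathcal C(\rho,K)$ has $v_t\le v_1(\rho)$ for all $t$.
2. For such a law and every $\eta>0$, at most $C_\eta Kp$ pairs have $v_t>v_0(\rho)+\eta$.
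3. If $\rho\ge0$, there are nonsingular laws of $(X_i,X_j,Y_i,Y_j)$ with $\delta_t=0$, $\rho_i,\rho_j>\rho$, and $v_t$ arbitrarily close to $v_1(\rho)$.

*Proof.* See Section 5.1.

### 2.3 Test statistics

For dense alternatives, compute $\hat\delta_t'$ and $\hat\delta_t''$ from two disjoint sets of $\lfloor n/2\rfloor$ observations, and put
$$T_0=\sum_{t\in M}\hat\delta_t'\hat\delta_t'' .$$

For sparse alternatives, a sum of exceedances meets two difficulties. Its null mean depends on unknown parameters, and a small centring error is multiplied by $m$. It also pools the few noisy pairs of Lemma 1 with all the others. We replace exceedances by products whose null mean is known exactly, and we group the pairs by estimated variance.

Set
$$b=\max\{5,\lfloor\min(n/\ell,\ell)^{1/12}\rfloor\},\qquad \nu=b-1,\qquad k_0=\lceil n/b^2\rceil .$$
Let $k$ be the largest even integer not exceeding $\lfloor n/b\rfloor-2k_0$, and assume $k\ge2$. Divide the observations into blocks of size $b$. Two sets of $k_0$ blocks form the pilot sample, and $k$ further blocks form the main sample.

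Pool the first $k_0$ blocks and let $\tilde z_t$ be the resulting value of $\hat z_t^{(1)}$. On each of the other blocks compute
$$U_t=\phi\{\sqrt\nu(\hat z_t^{(1)}-\tilde z_t)\}-\phi\{\sqrt\nu(\hat z_t^{(2)}-\tilde z_t)\},\qquad \phi(x)=\max\{-b,\min(x,b)\}.$$
Let $\hat w_t$ be the average of $U_t^2$ over the second set of pilot blocks. The *strata* are the nonempty sets among
$$A_j=\{t:(j-1)/b\le\hat w_t<j/b\},\qquad 1\le j\le4b^3+1 .$$
To $A=A_j$ attach $\bar w_A=j/b+e_n$, where $e_n=4b^2\{\log(4mp/\alpha)/(2k_0)\}^{1/2}$.

Let $U_{t1},\dots,U_{tk}$ be the values on the main blocks. For $\lambda$ in the grid
$$\mathcal L=\{j\sqrt\ell/b:1\le j\le b^2\}\cap(0,\sqrt k/(4b)],$$
define the positive variables
$$F_t^\pm(\lambda)=\prod_{l=1}^k\Big(1\pm\frac{\lambda U_{tl}}{\sqrt k}\Big),\qquad F_t(\lambda)=\tfrac12\{F_t^+(\lambda)+F_t^-(\lambda)\}.$$
The counterparts of the three statistics of Caballe et al. (2018) are
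$$T_S(A)=\frac2k\sum_{t\in A}\Big(\sum_{l\le k/2}U_{tl}\Big)\Big(\sum_{l>k/2}U_{tl}\Big),$$
$$T_M(A,\lambda)=\max_{t\in A}F_t(\lambda),\qquad T_E(A,\lambda)=\sum_{t\in A}\{F_t(\lambda)-1\}.$$

Such products are standard in testing by betting (Waudby-Smith and Ramdas, 2024). Their coefficients in $\lambda$ are U-statistics of the kind studied by He et al. (2021). For sparse normal means, Walther (2013) uses averaged likelihood ratios, and Laurent, Loubes and Marteau (2012) and Chhor, Mukherjee and Sen (2022) treat known unequal variances.

## 3 Size and asymptotic power

### 3.1 Sum of squares test

The first theorem is non-asymptotic and places no bound on $p/n$.

**Theorem 1 (Optimal power against dense alternatives).** Let $n\ge10$ and $0\le\rho\le1-\max(8/p,1/n^2)$. Put $\epsilon=p\sqrt{1-\rho}/n$.

1. For a suitable $C_K$, the test that rejects when $T_0>C_K\epsilon/\sqrt\alpha$ has level $\alpha$ on $\mathcal C(\rho,K)$. Its power at any alternative in this class is at least $1-C_{K,\alpha}\,\epsilon/\delta_0^2$.
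2. Let $0<x\le1/4$. Every test of level $\alpha$ on $\mathcal C(\rho,K)$ has power at most $\alpha+2x$ at some law in this class with $\delta_0^2\ge x\epsilon/6$.

*Proof.* See Section 5.4.

The guaranteed gain from pairing is thus $\sqrt{1-\rho}$, although a typical $v_t$ is of order at most $1-\rho$. In the least favourable case, $X-Y$ lies in a subspace of dimension about $(1-\rho)p$.

### 3.2 Sum of products test

Conditionally on the pilot sample, let $G$ be the covariance matrix of $(U_{t1})_{t\in M}$ and let $\theta_t=\sqrt k\,\mathbf EU_{t1}$. Put $\kappa=32K^4$.

**Lemma 2 (Expected values and variances).** For every law in $\mathcal C(-1,K)$, the following hold conditionally on the pilot sample, for all $A\subset M$ and $\lambda\in\mathcal L$.

1. $\|G\|\le\kappa$, and $\theta_t=0$ whenever $\delta_t=0$.
2. $\mathbf ET_S(A)=\|\theta_A\|^2/2$ and $\operatorname{var}T_S(A)\le\kappa^2|A|+\kappa\|\theta_A\|^2$.
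3. $\mathbf EF_t(\lambda)\ge1$, with equality if $\theta_t=0$. If $|\theta_t|\le\vartheta$ and $G_{tt}\le w$ on $A$, then
$$\operatorname{var}T_E(A,\lambda)\le\kappa|A|\lambda^2\exp(\lambda^2w+2\lambda\vartheta).$$

*Proof.* See Section 5.3.

Let $\alpha'=\alpha/(30b^5)$. The *sum of products test* rejects $H_0$ if any of the following holds for some stratum $A$ and, in the last two cases, some $\lambda\in\mathcal L$:
$$T_S(A)>\kappa\sqrt{|A|/\alpha'},\qquad T_M(A,\lambda)>|A|/\alpha',\qquad T_E(A,\lambda)>\lambda\sqrt{\kappa|A|e^{\lambda^2\bar w_A}/\alpha'} . \tag{3}$$
The test depends only on $n,p,K$ and $\alpha$, and runs in polynomial time.

To describe its power, define
$$\Lambda(a,\sigma)=\begin{cases}2(\sqrt a-\sqrt\sigma)^2,&0\le\sigma\le a/4,\\(a-2\sigma)_+,&\sigma\ge a/4.\end{cases}$$
The Ingster–Donoho–Jin boundary for $p^\sigma$ nonzero means among $p^a$ independent unit-variance normal variables lies at squared mean $\Lambda(a,\sigma)\log p$.

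**Theorem 2 (Size and power of the sum of products test).** The test (3) has level $\alpha$ on $\mathcal C(-1,K)$ for all $n,p$ with $k\ge2$.

Assume (1), and consider any sequence of laws in $\mathcal C(-1,K)$. Suppose that there are constants $v,a,\sigma\ge0$, $\eta>0$ and $\tau>v\Lambda(a,\sigma)$ such that:

1. at most $p^{a+o(1)}$ pairs have $|v_t-v|\le\eta$;
2. on a nonempty set $\mathcal S$ of at least $p^{\sigma-o(1)}$ pairs, $v_t\to v$ uniformly and $n\delta_t^2\ge\tau\log p$.

Then the power tends to one.

*Proof.* See Section 5.5.

A signal therefore competes only with the pairs that have about the same variance. The positions and signs of the signals are arbitrary, as are the differences outside $\mathcal S$.

### 3.3 Detection boundary

Let $\mathcal A(s,\tau)$ be the set of laws in $\mathcal C(\rho,K)$ for which the average of the $s$ largest $\delta_t^2$ is at least $\tau(\log p)/n$. It contains every law in the class with at most $s$ nonzero differences and $\delta_0^2\ge s\tau(\log p)/n$.

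**Theorem 3 (Sharp detection boundary for paired data).** Assume (1). Fix $\rho\in[-1,1)$, $\sigma\in[0,1)$ and $\tau>0$, and let $s=p^{\sigma+o(1)}$ be a positive integer. Define
$$\boxed{\ \tau^*(\sigma,\rho)=\max\{v_0(\rho)\,\Lambda(2,\sigma),\ v_1(\rho)\,\Lambda(1,\sigma)\}.\ }$$

1. If $\tau>\tau^*(\sigma,\rho)$, the power of the test (3) tends to one uniformly over $\mathcal A(s,\tau)$.
2. If $\tau<\tau^*(\sigma,\rho)$, there is a constant $K_0=K_0(\rho,\sigma,\tau)$ such that, for $K\ge K_0$, every sequence of tests of level $\alpha$ on $\mathcal C(\rho,K)$ satisfies
$$\limsup_{p\to\infty}\ \inf_{P\in\mathcal A(s,\tau)}P(\text{reject }H_0)\le\alpha .$$
This remains true for alternatives with exactly $s$ nonzero differences, all equal. For $\rho\le1/2$ one may take $K_0=2$.

*Proof.* See Section 5.6.

**Corollary 1.**

1. With no restriction on $R_{12}$, the boundary is $4\Lambda(2,\sigma)$.
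2. For $0\le\rho\le1/2$, it is $2(1-\rho^2)\Lambda(2,\sigma)$.
3. For $\rho>1/2$, there is $\sigma_\rho\in(0,1/2)$ such that the boundary is $2(1-\rho^2)\Lambda(2,\sigma)$ for $\sigma\ge\sigma_\rho$, and the strictly larger value $(5-4\rho)\Lambda(1,\sigma)$ for $\sigma<\sigma_\rho$.
4. As $\rho\uparrow1$, the boundary tends to $\Lambda(1,\sigma)$, which is positive exactly when $\sigma<1/2$.

*Proof.* The ratio $\Lambda(1,\sigma)/\Lambda(2,\sigma)$ decreases strictly from $1/2$ to $0$ on $[0,1/2]$ and vanishes afterwards. Also $v_1\le2v_0$ for $\rho\le1/2$, whereas $v_1-2v_0=(2\rho-1)^2$ for $\rho>1/2$. ∎

### 3.4 Comparison of the tests

Table 1 lists some values of the boundary.

| | $\sigma=0$ | $\sigma=1/4$ | $\sigma=1/2$ | $\sigma=3/4$ |
|---|---|---|---|---|
| $\rho=-1$ | 16 | 6.69 | 4 | 2 |
| $\rho=0$ | 8 | 3.34 | 2 | 1 |
| $\rho=0.5$ | 6 | 2.51 | 1.5 | 0.75 |
| $\rho=0.9$ | **2.8** | **0.70** | 0.38 | 0.19 |
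| $\rho\uparrow1$ | **2** | **0.5** | 0 | 0 |

*Table 1. Values of $\tau^*(\sigma,\rho)$. Bold entries belong to the additional phase.*

The power calculations of Caballe et al. (2018) take the standardized signal to be $\sqrt{n-3}\,\delta_t$. To compare conditions we restore the variance $v_t$.

- Their extreme value theorem requires $n\delta_t^2>(4+o(1))v_t\log p$. For $\rho\ge0$, ensuring this throughout $\mathcal C(\rho,K)$ with $K\to\infty$ takes the constant $4v_1(\rho)$, at every sparsity. The optimal constant is $2v_1(\rho)$ at $\sigma=0$, and it tends to zero as $\sigma\uparrow1$.
- Their corollary for the sum of exceedances at threshold $u$ requires $n\delta_t^2/u^2\to\infty$, and a number of signals of order at least $\{m\Pr(|N(0,1)|>u)\}^{1/2}$. For $\sigma<1$ this forces $n\delta_t^2/\log p\to\infty$. Theorem 3 gives the smallest finite constant.
- Their average of squares condition is $\delta_0^2\gg p/n$. Theorem 1 lowers it by the optimal factor $\sqrt{1-\rho}$.

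For independent samples, $v_t=2$ for all $t$. Theorem 2 then attains $2\Lambda(2,\sigma)$ for every $\sigma<1$ when $\log p=o(n)$. This includes the sparsities at which the covariance test of Chen, Guo and Qiu (2019) stays above that curve. Their assumptions allow non-Gaussian data, while ours do not.

## 4 Discussion

Two sets of gene pairs determine the difficulty of the paired problem. There are about $p^2$ weakly linked pairs with variance at most $v_0(\rho)$, and about $p$ strongly linked pairs with variance up to $v_1(\rho)$. The boundary is that of the harder of the two searches. The second can be the harder one only when $\rho>1/2$. Its least favourable laws involve highly correlated genes, so it depends on measuring differences on the Fisher scale and on $K$ being large enough.

The level of (3) needs no exchangeability of $X$ and $Y$, which $R_1=R_2$ does not imply. It does use Gaussianity and a known bound $K$. The constants in (3) are conservative, and we make no claim about power in samples as small as $n=25$. The regime $n\asymp\log p$, polynomially large $K$, and the power exactly on the boundary are not covered.

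## 5 Appendix

### 5.1 Variances under pairing

*Proof of Lemma 1.* Put $c_\pm(r)=\{(1\pm r)/2\}^{1/2}$. Then $X_i=c_+\xi_++c_-\xi_-$ and $X_j=c_+\xi_+-c_-\xi_-$, with $c_\pm=c_\pm(r_t^{(1)})$, and similarly for $Y$. Hence
$$\tfrac12(\rho_i+\rho_j)=c_+(r_t^{(1)})c_+(r_t^{(2)})w_{++}+c_-(r_t^{(1)})c_-(r_t^{(2)})w_{--}\le\max(|w_{++}|,|w_{--}|). \tag{4}$$

(1) The norm of a real $2\times2$ matrix satisfies
$$2\|W\|=\sqrt{(w_{++}+w_{--})^2+(w_{+-}-w_{-+})^2}+\sqrt{(w_{++}-w_{--})^2+(w_{+-}+w_{-+})^2}.$$
Call the smaller square root $P_1$ and the larger $P_2$. Let $e_1\le P_1$ and $e_2\le P_2$ be the corresponding values of $|w_{++}\pm w_{--}|$. Since $P_1+P_2\le2$ and $e_1\le P_1\le1$, we have $P_1^2+P_2^2\le e_1^2+(2-e_1)^2$. By (2),
$$v_t=2+\tfrac12(P_1^2+P_2^2)-e_1^2-e_2^2\le4-2e_1-e_2^2 .$$
By (4), $e_1+e_2\ge2\rho$. Under this constraint and $e_1,e_2\ge0$, the minimum of $2e_1+e_2^2$ is $0$ for $\rho\le0$, is $4\rho^2$ for $0\le\rho\le1/2$, and is $4\rho-1$ for $\rho\ge1/2$.

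(2) The variance $v_t$ is uniformly continuous on the compact set of $4\times4$ correlation matrices with $|r_t^{(1)}|,|r_t^{(2)}|\le1/2$. When the four correlations between $(X_i,Y_i)$ and $(X_j,Y_j)$ vanish, it equals $2(1-\rho_i\rho_j)\le v_0(\rho)$. So $v_t>v_0(\rho)+\eta$ forces one of these four to exceed some $c_\eta>0$ in absolute value. The claim follows from $\|R\|_F^2\le\|R\|\operatorname{tr}R\le4Kp$.

(3) Take $\rho'\in(\rho,1)$, $d=\min(\rho',1-\rho')$ and $x^2=(1-\rho')(1+d)$. The matrix
$$W_0=\begin{bmatrix}\rho'&x\\x&-d\end{bmatrix}$$
has eigenvalues $1$ and $\rho'-d-1\in[-1,0]$, and gives the value $v_1(\rho')$ in (2). Take $W=(1-\eta)W_0$ with $\eta>0$ small, and $r_t^{(1)}=r_t^{(2)}=r$. This defines a nonsingular law. As $r\uparrow1$, both $\rho_i$ and $\rho_j$ tend to $(1-\eta)\rho'>\rho$, while $v_t$ does not change. Finally choose $\rho'$ close to $\rho$. ∎

### 5.2 Finite-sample properties of the Fisher transformation

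By the Helmert transformation, the sample correlations of $\nu+1$ Gaussian observations are jointly distributed as the cosines between the columns of a matrix with $\nu$ independent centred rows. In this subsection $\nu\ge4$ is arbitrary.

**Lemma 3.** Let $x_1,x_2\in\mathbb R^\nu$ be two such columns, with unit variances and correlation $r=\tanh z$. Let $\hat r=\tanh\hat z$ be their cosine. Put $\xi_\pm=(x_1\pm x_2)/\{2(1\pm r)\}^{1/2}$ and $J=\|x_2\|/\|x_1\|$. Uniformly in $r$:

1. The $L^2$ norm of $\hat z-z-(\|\xi_+\|^2-\|\xi_-\|^2)/(2\nu)$ is at most $C/\nu$. Moreover $\Pr(|\hat z-z|>y)\le Ce^{-c\nu y^2}$ for $0<y\le1$.
2. The gradient with respect to $x_1$ satisfies
$$\langle\nabla_1\hat z,x_1\rangle=0,\qquad\langle\nabla_1\hat z,x_2\rangle=J,\qquad\mathbf E\|\nabla_1\hat z\|^2=\frac1{(1-r^2)(\nu-3)} .$$
Also $\mathbf EJ\ge1$ and $\mathbf EJ^2\le\nu/(\nu-2)$.
3. For a Lipschitz, piecewise smooth $f$, $\ \frac d{dz}\mathbf Ef(\hat z)=\mathbf E\{Jf'(\hat z)\}$.

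*Proof.* Let $q$ be the cosine between $\xi_+$ and $\xi_-$, and $H=\log(\|\xi_+\|/\|\xi_-\|)$. The quantity $\sinh\hat z$ equals $\langle x_1,x_2\rangle$ divided by the square root of the Gram determinant. Substituting $x_{1,2}=c_+\xi_+\pm c_-\xi_-$ and $c_+/c_-=e^z$ gives
$$\sinh\hat z=\frac{\sinh(z+H)}{\sqrt{1-q^2}},\qquad\text{so}\qquad|\hat z-z-H|\le-\tfrac12\log(1-q^2). \tag{5}$$
Here $\|\xi_\pm\|^2\sim\chi^2_\nu$ and $(1-q^2)\|\xi_-\|^2\sim\chi^2_{\nu-1}$. Chi-square concentration gives the tail bound. Both $\log(1-q^2)$ and $\log(\chi_\nu^2/\nu)-(\chi^2_\nu/\nu-1)$ have $L^2$ norm $O(1/\nu)$, which completes part 1.

Differentiation gives
$$\nabla_1\hat z=\frac{x_2/\|x_2\|-\hat r\,x_1/\|x_1\|}{(1-\hat r^2)\|x_1\|}. \tag{6}$$
The two inner products follow, and $\|\nabla_1\hat z\|^{-2}=(1-\hat r^2)\|x_1\|^2\sim(1-r^2)\chi^2_{\nu-1}$. By symmetry, $\mathbf EJ=\mathbf E(J+1/J)/2\ge1$. Conditioning on $x_1$ gives $\mathbf EJ^2=r^2+(1-r^2)\nu/(\nu-2)$.

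For part 3, write $x_1=(x_2\sinh z+x')/\cosh z$, with $x'$ an independent standard normal vector. Scale invariance and part 2 give $d\hat z/dz=J$. ∎

We use Schur's inequality: if $B$ is positive semidefinite, its entrywise powers satisfy
$$\|B^{\circ j}\|\le\|B\|(\max_iB_{ii})^{j-1},\qquad j\ge1. \tag{7}$$

**Lemma 4.** Suppose that $R_1$ has eigenvalues in $[1/K,K]$, and that each $f_t$ is 1-Lipschitz and piecewise smooth. Then the covariance matrix of $(f_t(\hat z_t^{(1)}))_{t\in M}$ has norm at most $2K^4/(\nu-3)$.

*Proof.* Let $V=\sum_{i<j}a_{ij}f_{ij}(\hat z_{ij})$, and extend the indices symmetrically. This function is locally Lipschitz outside a closed set of codimension at least three, and its gradient is square integrable. The Gaussian Poincaré inequality therefore gives
$$\operatorname{var}V\le K\sum_i\mathbf E\Big\|\sum_{j\ne i}a_{ij}g_{ij}\Big\|^2,\qquad g_{ij}=f_{ij}'(\hat z_{ij})\nabla_i\hat z_{ij}.$$

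Condition on $x_i$. Then $g_{ij}$ is a function of $x_j$ alone. By (6), it changes sign when the component of $x_j$ orthogonal to $x_i$ changes sign. Its conditional mean is thus zero.

The conditional correlation matrix $B$ of the other variables has norm at most $K^2$, since their conditional variances are $1-r_{ij}^2\ge1/K$. Expand each $g_{ij}$ in Hermite polynomials of the standardized residual of $x_j$. Distinct Hermite polynomials are uncorrelated. One normalized polynomial of degree $d\ge1$, evaluated at the different residuals, has covariance matrix $B^{\circ d}$. By (7) and Lemma 3,
$$\mathbf E\Big\|\sum_{j\ne i}a_{ij}g_{ij}\Big\|^2\le K^2\sum_{j\ne i}a_{ij}^2\mathbf E\|g_{ij}\|^2\le\frac{K^3}{\nu-3}\sum_{j\ne i}a_{ij}^2 .$$
Summing over $i$ finishes the proof. ∎

### 5.3 First and second moments of the statistics

*Proof of Lemma 2.* Apply Lemma 4 to each of the two terms of $U_t$. Whatever their dependence, $\|G\|\le4\cdot2K^4\nu/(\nu-3)\le\kappa$. If $\delta_t=0$, the two terms have the same marginal law, so $\theta_t=0$.

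The statistic $T_S(A)$ is the inner product of two independent vectors, each with mean $\theta_A/\sqrt2$ and covariance matrix $G_A$. Its variance is $\|G_A\|_F^2+\theta_A^\top G_A\theta_A$. This gives part 2.

By convexity, $\mathbf EF_t=\{(1+\lambda\theta_t/k)^k+(1-\lambda\theta_t/k)^k\}/2\ge1$. Independence of the blocks gives
$$\operatorname{var}\sum_{t\in A}F_t^\pm=\sum_{j=1}^k\binom kj\Big(\frac{\lambda^2}k\Big)^jy_j^\top G_A^{\circ j}y_j,\qquad (y_j)_t=(1\pm\lambda\theta_t/k)^{k-j}.$$
Here $\|y_j\|^2\le|A|e^{2\lambda\vartheta}$, and $\|G_A^{\circ j}\|\le\kappa w^{j-1}$ by (7). Since $\sum_{j\ge1}\lambda^{2j}w^{j-1}/j!\le\lambda^2e^{\lambda^2w}$, the bound of part 3 holds for each sign. It then holds for their average. ∎

### 5.4 Power against dense alternatives

*Proof of Theorem 1, part 1.* In this proof $\nu=\lfloor n/2\rfloor-1$. We first show that
$$\operatorname{var}\hat\delta_t'\le CK(1-\rho)/\nu . \tag{8}$$
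If $1-\rho>1/(16K)$, this follows from Lemma 3(1).

Otherwise, let $x,y$ be the $\nu\times2$ data matrices of the pair $t$ in the two conditions. Put $D=y-x$ and $x^u=x+uD$ for $0\le u\le1$. The covariance matrix of a row of $D$ has trace at most $4(1-\rho)\le1/(4K)$. Hence that of a row of $x^u$ has eigenvalues at least $1/(4K)$ and diagonal entries in $[1/4,1]$.

Lemma 3 gives $\mathbf E\|\nabla\hat z(x^u)\|^2\le CK/\nu$. By (6), $\|\nabla\hat z\|^2$ is the trace of the inverse Gram matrix, whose integral over $u$ would diverge if the path lost rank. So the path has full rank almost surely.

Write $D=x^uB+D^\perp$, with $D^\perp$ independent of $x^u$. The regression coefficients satisfy $B_{ij}^2\le16K(1-\rho)$. By Lemma 3(2),
$$\frac d{du}\hat z(x^u)=B_{21}\frac{\|x_2^u\|}{\|x_1^u\|}+B_{12}\frac{\|x_1^u\|}{\|x_2^u\|}+\langle\nabla\hat z(x^u),D^\perp\rangle .$$
Each ratio has variance at most $C/\nu$. The last term has second moment at most $CK(1-\rho)/\nu$. Integrating over $u$ and applying Minkowski's inequality proves (8).

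Let $\mu$ and $\Gamma$ be the mean and covariance matrix of $(\hat\delta_t')$. Lemma 3(3) gives $\|\mu\|^2\ge\delta_0^2$, and $\mu=0$ under $H_0$. Lemma 4 and (8) give
$$\|\Gamma\|\le C_K/n\le C_K\epsilon,\qquad\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma\le C_K^2\epsilon^2 .$$
We have $\mathbf ET_0=\|\mu\|^2$ and $\operatorname{var}T_0=\|\Gamma\|_F^2+2\mu^\top\Gamma\mu$. Chebyshev's inequality gives the level, and it gives the power bound when $\delta_0^2\ge2C_K\epsilon/\sqrt\alpha$. For smaller $\delta_0^2$, the bound is trivial once $C_{K,\alpha}$ is large. ∎

*Proof of Theorem 1, part 2.* We embed a problem of testing independence between two vectors. Ramdas et al. (2016) bound the risk of that problem when dimension over sample size is bounded. The prior below avoids this restriction.

Put
$$d=\lceil1/(1-\rho)\rceil,\qquad q=\lfloor p/(2d)\rfloor\ge p/(4d),\qquad h^2=x\sqrt d/n\le1/4 .$$
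Let $\xi,\omega\in\mathbb R^{qd}$ and $\zeta\in\mathbb R^q$ be jointly Gaussian standard normal vectors, with $\xi$ independent of $(\zeta,\omega)$ and $\operatorname{cov}(\zeta,\omega)=\Theta$. Split $\{1,\dots,qd\}$ into $q$ groups of size $d$. Let the columns of $V$ be their indicators, scaled to unit length. Set
$$X=(\xi,\omega),\qquad Y=\big((I-VV^\top)\xi+V\zeta,\ \omega\big),$$
and let the remaining genes be independent with $X_i=Y_i$.

Then $\rho_i\ge1-1/d\ge\rho$ and $R_1=I$. The matrix $R_2$ differs from $I$ by the off-diagonal block $V\Theta$ and its transpose. The null law is $\Theta=0$.

For the alternative, draw a uniform permutation $\pi$ of $\{1,\dots,q\}$. Give row $u$ of $\Theta$ independent uniform entries $\pm h/\sqrt d$ on group $\pi(u)$, and zeros elsewhere. Then $\|\Theta\|=h\le1/2$, so the law lies in $\mathcal C(\rho,2)$. Also $\delta_0^2\ge\|\Theta\|_F^2=qh^2\ge x\epsilon/6$.

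By Gaussian integration, the mixture likelihood ratio has null second moment $\mathbf E\det(I-\Theta\Theta'^\top)^{-n}$, where $\Theta'$ is an independent copy of $\Theta$. The matrix $\Theta\Theta'^\top$ is a uniform permutation matrix with independent weights $h^2\bar\varepsilon_u$, each $\bar\varepsilon_u$ being an average of $d$ random signs. The determinant factorizes over the cycles.

For $|y|\le1/2$,
$$\tfrac12\{(1-y)^{-n}+(1+y)^{-n}\}=(1-y^2)^{-n/2}\cosh(n\operatorname{artanh}y)\le e^{2n^2y^2}.$$
Also $\mathbf Ee^{ud\bar\varepsilon^2}\le(1-2u)^{-1/2}\le1+2u$ for $0\le u\le1/4$. A cycle of length $j$ thus contributes at most
$$\mathbf E\exp(2n^2h^{4j}\bar\varepsilon^2)\le1+4x^216^{1-j}.$$
The cycle counts $N_j$ of a uniform permutation satisfy $\mathbf E\prod_j\binom{N_j}{i_j}\le\prod_jj^{-i_j}/i_j!$. The second moment is therefore at most
$$\exp\Big(\sum_{j\ge1}4x^216^{1-j}/j\Big)\le e^{5x^2}.$$
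The total variation distance between the null and the mixture is at most $\frac12(e^{5x^2}-1)^{1/2}\le2x$. ∎

### 5.5 Size and asymptotic power of the sum of products test

Under (1), the tuning parameters satisfy
$$b\to\infty,\qquad b^2=o(\ell),\qquad k\nu/n\to1,\qquad b^5\sqrt{\ell/k}\to0,\qquad b^4\ell/k_0\to0. \tag{9}$$
In particular $e_n\to0$. For large $p$, the grid $\mathcal L$ contains $\sqrt\ell/b$, and it contains a point $(y+o(1))\sqrt\ell$ for each fixed $y>0$.

The next lemma uses Lindeberg replacement for a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

**Lemma 5.** Assume (9). Let $Z$ be $k^{-1/2}$ times a sum of $k$ i.i.d. centred vectors of dimension $p^{x+o(1)}$, where $x\ge0$ is fixed. Suppose that their coordinates are bounded by $4b$ and have variances tending uniformly to $v$, and that their covariance matrix has norm at most $\kappa=p^{o(1)}$. Then
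$$\max_tZ_t\ge\{\sqrt{2vx}-o_P(1)\}\sqrt\ell .$$

*Proof.* If $vx=0$, a single coordinate suffices. Suppose $vx>0$.

Each row of the covariance matrix has at most $\kappa^2\ell^2$ entries above $1/\ell$ in absolute value. A greedy choice leaves $p^{x-o(1)}$ coordinates with all covariances at most $1/\ell$ in absolute value. Restrict to these, and let $N$ be a centred Gaussian vector with the same covariance matrix. The Sudakov–Fernique comparison with independent variables gives $\mathbf E\max_tN_t\ge\{\sqrt{2vx}-o(1)\}\sqrt\ell$.

Put $\beta=b\sqrt\ell$ and $\Psi(z)=\beta^{-1}\log\sum_te^{\beta z_t}$. Then $0\le\Psi(z)-\max_tz_t=o(\sqrt\ell)$, uniformly in $z$. Let $\pi_t(z)=\partial_t\Psi(z)$, which is a probability vector. The third derivative of $u\mapsto\Psi(z+uy)$ is $\beta^2$ times the third central moment of $y$ under $\pi(z+uy)$. Its absolute value is at most
$$8\beta^2\sum_t\pi_t(z+uy)|y_t|^3\le8\beta^2\sum_t\pi_t(z)|y_t|^3\exp\{\beta u(y_t-\langle\pi(z),y\rangle)\},$$
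by Jensen's inequality in the denominator of $\pi_t$.

Let $y$ be one summand of $Z$, or its Gaussian replacement, independent of $z$. Its coordinates and their convex combinations are sub-Gaussian at scale $Cb/\sqrt k$, and $\beta b/\sqrt k\to0$. So the last bound has expectation at most $C\beta^2b^3k^{-3/2}$ for $0\le u\le1$. Replacing the $k$ summands one at a time gives
$$|\mathbf E\Psi(Z)-\mathbf E\Psi(N)|\le Cb^5\ell/\sqrt k=o(\sqrt\ell).$$
Finally, the Efron–Stein inequality gives $\operatorname{var}(\max_tZ_t)\le Cb^2=o(\ell)$. ∎

*Proof of Theorem 2.*

**Size.** Let $w_t=\mathbf EU_t^2$, conditionally on the centres $\tilde z$. Since $U_t^2\le4b^2$, Hoeffding's inequality gives $\max_t|\hat w_t-w_t|\le e_n$ with probability at least $1-\alpha/(2p)$. On this event, $G_{tt}\le\bar w_A$ for $t\in A$.

Under $H_0$, Lemma 2 and the inequalities of Chebyshev and Markov then bound the conditional probability of each event in (3) by $\alpha'$. There are at most $(4b^3+1)(1+2b^2)\le15b^5$ such events. The size is therefore at most $\alpha$.

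**Step 1: the pilot sample.** By Lemma 3(1) and (9), with probability tending to one,
$$\max_t\sqrt\nu|\tilde z_t-z_t^{(1)}|\le1,\qquad\max_t|\hat w_t-w_t|\le e_n .$$
Fix any sequence of pilot samples with these properties. It suffices to prove that the conditional power tends to one, and we may pass to subsequences.

By Lemma 3(3), the function $z\mapsto\mathbf E\phi\{\sqrt\nu(\hat z-\tilde z_t)\}$ has derivative
$$\sqrt\nu\,\mathbf E\big[J\,1\{\sqrt\nu|\hat z-\tilde z_t|<b\}\big]\ge0 .$$
When $\sqrt\nu|z-\tilde z_t|\le2$, the indicator vanishes with probability at most $C/b^2$. By Cauchy–Schwarz, the derivative is then at least $\sqrt\nu(1-C/b)$. Hence
$$|\theta_t|\ge(1-C/b)\sqrt k\,\min(\sqrt\nu|\delta_t|,1). \tag{10}$$
In particular, $|\theta_t|\ge(\sqrt\tau-o(1))\sqrt\ell$ on $\mathcal S$.

Changing the sign of a coordinate $U_t$ changes none of the statistics, nor $\|G\|$. We may thus assume that all $\theta_t\ge0$. Put $Z_t=k^{-1/2}\sum_lU_{tl}-\theta_t$.

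**Step 2: very large signals.** Suppose that some $\theta_t\ge8b\sqrt\ell$, and take $\lambda=\sqrt\ell/b$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log F_t^+\ge\lambda\theta_t+\lambda Z_t-4b^2\lambda^2\ge4\ell-O_P(\sqrt\ell).$$
The threshold for $T_M$ is at most $p^{2+o(1)}$, so the test rejects with probability tending to one. From now on assume $\max_t\theta_t<8b\sqrt\ell$.

**Step 3: the stratum.** Now (9) and (10) give $\max_t|\mathbf EU_t|\to0$ and $\max_t\sqrt\nu|\delta_t|\to0$. By Lemma 3(1), each argument of $\phi$ in $U_t$ is the sum of a constant bounded by $2$, a variable with bounded fourth moment, and a remainder of $L^2$ norm $O(\nu^{-1/2})$. Clipping at $b\to\infty$ therefore changes it by $o(1)$ in $L^2$.

It follows that $U_t$ is within $o(1)$ in $L^2$ of a normalized sum of $\nu$ independent copies of $Q_t$. So $w_t$, $\hat w_t$ and $G_{tt}$ all equal $v_t+o(1)$, uniformly in $t$.

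There are $p^{o(1)}$ strata, so some stratum $A$ contains at least $p^{\sigma-o(1)}$ elements of $\mathcal S$. Replace $\mathcal S$ by $\mathcal S\cap A$. We have $v_t\to v$ uniformly on $A$, and consequently
$$|A|\le p^{a+o(1)},\qquad\bar w_A\to v .$$

**Step 4: the largest product in a set of signals.** Let $\lambda=(y+o(1))\sqrt\ell$, with $y>0$ fixed. Hoeffding's inequality gives $k^{-1}\sum_lU_{tl}^2=v+o_P(1)$ uniformly on $A$. In the expansion of $\log F_t^+$, the cubic remainder is $O(b^3\lambda^3/\sqrt k)=o(\ell)$. Thus, uniformly on $A$,
$$\log F_t^+=\lambda\theta_t+\lambda Z_t-\lambda^2v/2+o_P(\ell).$$
For any sequence of sets $\mathcal S'\subset\mathcal S$ of size $p^{x+o(1)}$, Lemma 5 now gives
$$\ell^{-1}\log\max_{t\in\mathcal S'}F_t(\lambda)\ge y(\sqrt\tau+\sqrt{2vx})-y^2v/2-o_P(1). \tag{11}$$

**Step 5: the cases $v=0$ and $\sigma\le a/4$.** If $v=0$, take $x=0$ and $y>a/\sqrt\tau$. If $v>0$ and $\sigma\le a/4$, take $x=\sigma$ and $y=(\sqrt\tau+\sqrt{2v\sigma})/v$. In the second case the constant in (11) is $(\sqrt\tau+\sqrt{2v\sigma})^2/(2v)$. In both cases it exceeds $a$. So $T_M(A,\lambda)$ exceeds its threshold, which is at most $p^{a+o(1)}$, with probability tending to one.

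**Step 6: the case $v>0$ and $\sigma>a/4$.** Choose $\tau'$ with $v(a-2\sigma)_+<\tau'<\min(\tau,2v\sigma)$. Put
$$x=\frac{\tau'}{2v}<\sigma,\qquad y=\frac{\sqrt{\tau'}}v,\qquad\gamma=\frac a2+x .$$
If $\|\theta_A\|^2>p^\gamma$, then $T_S(A)$ rejects with probability tending to one, by Lemma 2(2) and Chebyshev's inequality. Assume $\|\theta_A\|^2\le p^\gamma$.

Let $A_0=\{t\in A:\theta_t\le1\}$. Then $|A\setminus A_0|\le p^\gamma$ and $\mathcal S\subset A\setminus A_0$. Since every $F_t$ is positive,
$$T_E(A,\lambda)\ge\sum_{t\in\mathcal S}F_t(\lambda)-p^\gamma+T_E(A_0,\lambda). \tag{12}$$
By Lemma 2(3), the last term has nonnegative mean and standard deviation at most $p^{\gamma+o(1)}$. The threshold for $T_E(A,\lambda)$ is also at most $p^{\gamma+o(1)}$.

The set $\mathcal S$ contains at least $p^{\sigma-x-o(1)}$ disjoint groups of size $\lceil p^x\rceil$. Fix $\eta'>0$. By (11), each group contains a term $F_t\ge p^{3x-\eta'}$ with probability tending to one. This is uniform over the groups, because (11) holds for every sequence of sets. By Markov's inequality, at least half of the groups contain such a term with probability tending to one. On that event,
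$$\sum_{t\in\mathcal S}F_t(\lambda)\ge p^{\sigma+2x-\eta'-o(1)} .$$
The choice of $\tau'$ gives $\sigma+2x>\gamma$. For small $\eta'$, (12) shows that $T_E$ rejects with probability tending to one. ∎

### 5.6 The detection boundary

#### 5.6.1 Upper bound

Take any sequence of laws in $\mathcal A(s,\tau)$. It suffices to show that every subsequence has a further subsequence to which Theorem 2 applies.

If some pair has $n\delta_t^2\ge17\ell$, use that pair alone, with $a=2$ and $\sigma=0$. Any limit $v$ of its variance satisfies $v\Lambda(2,0)\le16$.

Otherwise, fix $\tau'\in(\tau^*,\tau)$. At least $s(\tau-\tau')/17$ pairs have $n\delta_t^2\ge\tau'\ell$. Divide $[0,4]$ into intervals of length at most $1/\ell$, using $O(\ell)$ intervals. One of them contains the variances of at least $p^{\sigma-o(1)}$ of these pairs. Along a subsequence, those variances tend uniformly to some $v$, and $v\le v_1(\rho)$ by Lemma 1(1).

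If $v\le v_0(\rho)$, take $a=2$. If $v>v_0(\rho)$, Lemma 1(2) permits $a=1$ with $\eta=(v-v_0(\rho))/3$. In both cases $v\Lambda(a,\sigma)\le\tau^*<\tau'$, so Theorem 2 applies. This proves part 1 of Theorem 3.

#### 5.6.2 A truncated likelihood ratio

For part 2 we use the truncated second moment method of Ingster (1997).

Let $(P_h)$ be a smooth family of nonsingular centred Gaussian laws of $(X_i,X_j,Y_i,Y_j)$. Suppose that its Fisher information at $h=0$ is $v>0$, and that $\delta_{ij}=vh+O(h^2)$. Suppose also that $\tau<v\Lambda(a,\sigma)$. Choose
$$\tau/v<\gamma<\Lambda(a,\sigma),\qquad h=\{\gamma\ell/(nv)\}^{1/2}\to0 .$$
Then $n\delta_{ij}^2\ge\tau\ell$ for large $p$. Let $L=dP_h^{\otimes n}/dP_0^{\otimes n}$.

**Lemma 6.** There is $\tilde L$ with $0\le\tilde L\le L$ such that
$$s(1-\mathbf E_0\tilde L)\to0,\qquad s^2p^{-a}\,\mathbf E_0\tilde L^2\to0 .$$

*Proof.* For fixed $u$, Taylor expansion gives $\log\mathbf E_0(dP_h/dP_0)^{1+u}=u(1+u)vh^2/2+O(h^3)$. Hence $\mathbf E_0L^{1+u}=p^{u(1+u)\gamma/2+o(1)}$.

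Suppose $\gamma\le2\sigma$. Then $\gamma+2\sigma<a$: for $\sigma<a/4$ because $4\sigma<a$, and otherwise because $\gamma<\Lambda(a,\sigma)$. So $\tilde L=L$ has both properties.

Suppose $\gamma>2\sigma$. Then $\sigma<a/4$ and $(\sqrt\sigma+\sqrt{\gamma/2})^2<a$. For $\sigma'\in(\sigma,\gamma/2)$ put
$$u=\sqrt{2\sigma'/\gamma}<1,\qquad T=\gamma/2+\sqrt{2\gamma\sigma'},\qquad\tilde L=L\,1\{L\le p^T\}.$$
Then
$$1-\mathbf E_0\tilde L\le p^{-uT}\mathbf E_0L^{1+u}=p^{-\sigma'+o(1)},\qquad\mathbf E_0\tilde L^2\le p^{(1-u)T}\mathbf E_0L^{1+u}=p^{T-\sigma'+o(1)} .$$
As $\sigma'\downarrow\sigma$, the exponent $2\sigma+T-\sigma'$ tends to $(\sqrt\sigma+\sqrt{\gamma/2})^2<a$. ∎

In both constructions below, the alternative replaces $P_0$ by $P_h$ on $s$ random disjoint pairs of genes. Let $\bar L$ be the mixture likelihood ratio. Let $\bar L'\le\bar L$ be its version with every factor $L$ replaced by $\tilde L$. Then $\mathbf E_0\bar L'=(\mathbf E_0\tilde L)^s\to1$. It is enough to show that
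$$\mathbf E_0\bar L'^2\le1+o(1). \tag{13}$$
Indeed, (13) implies $\bar L\to1$ in $L^1$, so every level $\alpha$ test has average power at most $\alpha+o(1)$. Write $D=\mathbf E_0\tilde L^2$.

#### 5.6.3 Lower bound from weakly linked pairs

Suppose $\tau<v_0(\rho)\Lambda(2,\sigma)$. Choose $\rho_L,\rho_R\in[\rho,1)\cap(-1,1)$ such that $v=2(1-\rho_L\rho_R)$ satisfies $\tau<v\Lambda(2,\sigma)$.

Under the null, the genes are independent. Of these, $\lfloor p/2\rfloor$ left genes have $\rho_i=\rho_L$, and the remaining right genes have $\rho_i=\rho_R$. Write
$$X_i=c_i^+N_i^++c_i^-N_i^-,\qquad Y_i=c_i^+N_i^+-c_i^-N_i^-,\qquad c_i^\pm=c_\pm(\rho_i),$$
with independent standard normal variables $N_i^\pm$.

For a left gene $i$ and a right gene $j$, define $P_h$ by introducing the two covariances
$$\operatorname{cov}(N_i^+,N_j^-)=2hc_i^+c_j^-,\qquad\operatorname{cov}(N_i^-,N_j^+)=2hc_i^-c_j^+ .$$
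The Fisher information is $4\{(c_i^+c_j^-)^2+(c_i^-c_j^+)^2\}=v$, and $r_{ij}^{(1)}=-r_{ij}^{(2)}=vh/2$. So Lemma 6 applies with $a=2$. The law of each single gene $(X_i,Y_i)$ does not depend on $h$.

Take $s$ disjoint groups of $\lfloor p/(2s)\rfloor$ left genes. For $u=1,\dots,s$, match a uniform gene of group $u$ to a uniform right gene not yet used. Each step has at least $N=\lfloor p/(2s)\rfloor(p/2-s)\asymp p^2/s$ equally likely outcomes. For large $p$, the resulting laws belong to $\mathcal A(s,\tau)$ with $K=2$.

The union of two such matchings consists of paths and even cycles, a shared edge counting as a cycle of length two. Under the null, distinct components are independent.

Regard $\tilde L$ as a kernel in the data of its two genes. Its integral in either argument is at most one, since $P_h$ preserves both marginals. Integrating from one end shows that a path contributes at most one to the second moment. By the Schur test, the associated operator $\mathcal T$ has norm at most one. A cycle of length $2j$ therefore contributes
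$$\operatorname{tr}(\mathcal T\mathcal T^*)^j\le\operatorname{tr}(\mathcal T\mathcal T^*)=D .$$

Fix the first matching and reveal the second one edge at a time. Edge $u$ can close a cycle only if its left end is that of edge $u$ in the first matching, and its right end is the other end of the current path from that gene. At most one outcome does this. Hence
$$\mathbf E_0\bar L'^2\le(1+D/N)^s\le\exp(Cs^2D/p^2)\to1,$$
which is (13).

#### 5.6.4 Lower bound from strongly linked pairs

We have $\Lambda(2,\sigma)\ge2\Lambda(1,\sigma)$, and $v_1(\rho)\le2v_0(\rho)$ for $\rho\le1/2$. So the only remaining case is $\rho>1/2$ and $\tau<v_1(\rho)\Lambda(1,\sigma)$.

By Lemma 1(3), there is a fixed nonsingular law $P_0$ for two genes with $\delta_t=0$ and $\rho_i,\rho_j>\rho$, whose variance $v=v_t$ satisfies $\tau<v\Lambda(1,\sigma)$. Let $r$ be its common value of $r_t^{(1)}$ and $r_t^{(2)}$, and put $K_0=2/(1-|r|)$.

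Let $Q$ be the influence function at $P_0$, and define $dP_h\propto e^{hQ}dP_0$. For small $h$ this is a nonsingular centred Gaussian law, and the Fisher information at zero is $\operatorname{var}Q=v$. Identity (5) is algebraic, so it also applies to the covariances under $P_h$. It gives
$$\delta_t=\mathbf E_hQ+O(h^2)=vh+O(h^2).$$
Thus Lemma 6 applies with $a=1$.

Under the null, take $\lfloor p/2\rfloor$ independent blocks of two genes with law $P_0$. If $p$ is odd, add one independent gene with $\rho_i=\rho$. Take $s$ disjoint groups of $N=\lfloor p/(2s)\rfloor$ blocks. Independently in each group, change one uniform block to $P_h$. Since $h\to0$, these laws lie in $\mathcal A(s,\tau)$ for $K\ge K_0$ and large $p$. By independence,
$$\mathbf E_0\bar L'^2\le(1+D/N)^s\le\exp(Cs^2D/p)\to1 .$$
This is (13), and the proof of Theorem 3 is complete. ∎

## References

Caballe, A., Bochkina, N., Mayer, C. and Papastathopoulos, I. (2018). Testing for equal correlation matrices with application to paired gene expression data. arXiv:1803.06669.

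Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* 108, 265–277.

Cai, T. T. and Zhang, A. (2016). Inference for high-dimensional differential correlation matrices. *J. Multivariate Anal.* 143, 107–126.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, S. X., Guo, B. and Qiu, Y. (2019). Multi-level thresholding test for high dimensional covariance matrices. arXiv:1910.13074.

Chen, S. X., Qiu, Y. and Zhang, S. (2023). Sharp optimality for high-dimensional covariance testing under sparse signals. *Ann. Statist.* 51(5).

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

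Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49, 154–181.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6, 91–122.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40, 908–940.

Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

Steiger, J. H. (1980). Tests for comparing elements of a correlation matrix. *Psychol. Bull.* 87, 245–251.

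Walther, G. (2013). The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. *IMS Collections* 9, 317–326.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Statist. Soc. B* 86, 1–27.

Zheng, S., Cheng, G., Guo, J. and Zhu, H. (2019). Test for high-dimensional correlation matrices. *Ann. Statist.* 47, 2887–2921.

Zhong, P.-S., Li, R. and Santo, S. (2019). Homogeneity tests of covariance matrices with high-dimensional longitudinal data. *Biometrika* 106, 619–634.
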